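# A short proof of root-$n$ normality for fused kernel-spline estimation in a partially linear model with functional single index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Ma and Wang (2015) estimate a longitudinal single index model by combining a spline for the unknown index function with a kernel smoother for the time-varying index weights. Their central result is root-$n$ normality of the linear coefficient. We give a short proof that treats the three estimating equations as one system and linearizes it once. The argument also establishes that a consistent root exists. The published variance omits a covariance term; we correct it and give an example in which the omission matters. Our rate conditions cover the recommended bandwidth and number of knots, but not the whole range originally stated.

*Key words:* B-spline, estimating equation, kernel smoothing, longitudinal data, single index model.

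## 1. Introduction

Single index models summarize many covariates by one score. With repeated measurements, the composition of that score may change over time. Suppose that subject $i=1,\dots,n$ is seen at times $T_{ik}\in[0,\tau]$, $k=1,\dots,M_i$, with response $D_{ik}$ and covariates $X_{ik}\in\mathbb R^{d_\beta}$ and $Z_{ik}\in\mathbb R^{d_w}$. Jiang, Ma and Wang (2015), henceforth JMW, model the mean response by

$$H\big[m_0\{w_0(T_{ik})^{\top}Z_{ik}\}+\beta_0^{\top}X_{ik}\big].\tag{1}$$

The link $H$ is known. The functions $m_0$ and $w_0$ are unknown, and the components of $w_0(t)$ are positive and sum to one.

For constant weights and independent responses, (1) is the model of Carroll et al. (1997). Longitudinal versions with constant weights were studied by Jiang and Wang (2011), Chen et al. (2015) and Zhang et al. (2026). In (1), one estimated function sits inside another. JMW handle this by nested profiling, and their supplement expands the profiled estimators and their derivatives through at least eleven lemmas. The outcome is their Theorem 2, the asymptotic normality of $\sqrt n(\hat\beta-\beta_0)$. We know of no other proof.

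We avoid differentiating the profiled estimators. A profile estimator solves three equations simultaneously, and their joint linearization is an invertible operator plus a compact one. One maximal inequality controls the remainders. Schauder's theorem then gives a root, and one row of the inverse operator gives the influence function.

The ingredients are familiar. Deriving influence functions from the linearized problem follows Newey (1994) and Chen, Linton and Van Keilegom (2003). Compactness is used similarly by Mammen, Linton and Nielsen (1999), and our stability argument is the standard one for projection methods (Kress, 2014). Entropy bounds for an estimated argument appear in Mammen, Rothe and Schienle (2012). Wang (2011) obtains roots of growing systems of estimating equations by a related topological argument. The extra term caused by a nondiagonal working covariance in kernel equations goes back to Lin and Carroll (2001).

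Our theorem is not JMW's Theorem 2 verbatim, for two reasons. First, their variance formula is false in general, so it has to be changed. Second, our proof falls short of their stated generality. It needs additional regularity conditions, a logarithmic factor in the lower bound on the bandwidth, and a stronger bound on the number of knots than $N=o(n^{1/3})$.

Section 2 gives the estimating equations and the theorem. Section 3 contains the counterexample, and Section 4 concludes. All proofs are in Appendices A and B.

## 2. Estimating equations and large sample theory

### 2.1. Notation

We drop the subject index and write $P_n$ for the average over subjects. The $L_2$ norm is $\|\cdot\|$, and $\|y\|_h=\|y\|_\infty+h\operatorname{Lip}(y)$, where $h$ is the bandwidth. The space $\mathbb S$ consists of splines on $[0,1]$ with $N$ interior knots.

Since the weights sum to one, we identify $w$ with its first $d=d_w-1$ components. Let $\tilde Z_k=(Z_{kj}-Z_{kd_w})_{j\le d}$. For a candidate $\theta=(m,w,\beta)$ and $\omega\in\mathbb R^d$, put

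$$u_k(\omega)=Z_{kd_w}+\omega^\top\tilde Z_k,\qquad g_k(\omega)=m\{u_k(\omega)\}+\beta^\top X_k .$$

Let $\Omega$ be the working covariance matrix. Evaluating at $\omega=w(T_k)$, define

$$\hat U_k=u_k(\omega),\quad \hat H_k=H\{g_k(\omega)\},\quad \hat\Theta_k=H'\{g_k(\omega)\},\quad \hat Q_k=m'(\hat U_k)\tilde Z_k,$$

and let $\hat\Theta=\operatorname{diag}(\hat\Theta_k)$ and $\hat W=\hat\Theta\Omega^{-1}\hat\Theta$. The same symbols without hats refer to the true value $\theta_0$, and $\varepsilon_k=D_k-H_k$.

Quantities indexed by $k$ are stacked into arrays with $M$ rows. For a function $y$ of time, $Qy$ has rows $Q_k^\top y(T_k)$. Set $\langle f,f'\rangle=E(f^\top Wf')$. The *projection* of an array is the nearest array of the form $s(U)$ in this inner product, taken column by column.

Let $p_M$ be the density of $T=(T_1,\dots,T_M)$ given $M$. For functions $F_k$ of the covariates, define

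$$E_tF_k=E\sum_{k\le M}\int (F_k\,p_M)\big|_{t_k=t}\,dt_{-k},\qquad\text{so that}\qquad E\sum_k y(T_k)F_k=\int_0^\tau y(t)\,E_tF_k\,dt .$$

Let $\eta(U)$ be the projection of $Q$, and put

$$a_k(\omega;m,\beta,\eta)=\sum_l\big[m'\{u_l(\omega)\}\tilde Z_l-\eta\{u_l(\omega)\}\big]H'\{g_l(\omega)\}(\Omega^{-1})_{lk}.$$

We abbreviate $a_k\{w_0(t);m_0,\beta_0,\eta\}$ to $a_k(t)$, and define

$$B(t)=E_t\{a_k(t)\Theta_kQ_k^\top\},\quad \Gamma(t)=E_t\{a_k(t)\Theta_kX_k^\top\},\quad \mathcal J\mu(t)=E_t\{a_k(t)\Theta_k\mu(U_k)\}.$$

Let $\zeta=-B^{-1}\Gamma$, let $\delta(U)$ be the projection of $X+Q\zeta$, and let $c=X+Q\zeta-\delta(U)$. Finally, for an array $f$, write $\kappa_f(t)=E_t\{(Wf)_kQ_k^\top\}$. Then $\langle f,Qy\rangle=\int\kappa_f\,y$.

### 2.2. Estimation procedure

Let $K_h=K(\cdot/h)/h$ and $\bar K(s,t)=K_h(s-t)/\int_0^\tau K_h(s'-t)\,ds'$. The normalization does not affect the estimator. At a candidate $\theta$, the population quantities above are estimated as follows.

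- $\hat\eta$ is the spline regression of $\hat Q$ on $\hat U$ in the inner product $\langle f,f'\rangle_n=P_nf^\top\hat Wf'$, and $\hat a_k(\omega)=a_k(\omega;m,\beta,\hat\eta)$.
- With $\omega=w(t)$,
$$(\hat B,\hat\Gamma)(t)=P_n\sum_k\bar K(T_k,t)\,\hat a_k(\omega)H'\{g_k(\omega)\}\big(m'\{u_k(\omega)\}\tilde Z_k^\top,\;X_k^\top\big),$$
and $\hat\zeta=-\hat B^{-1}\hat\Gamma$.
- $\hat\delta$ is the spline regression of $X+\hat Q\hat\zeta$ on $\hat U$, and $\hat c=X+\hat Q\hat\zeta-\hat\delta(\hat U)$.

The estimator has $m\in\mathbb S$ and solves three equations.

*Step 1 (spline).* For every $s\in\mathbb S$,
$$S_1(s)=P_n\,s(\hat U)^\top\hat\Theta\Omega^{-1}(D-\hat H)=0.\tag{2}$$

*Step 2 (kernel).* For every $t\in[0,\tau]$,
$$S_2(t)=P_n\sum_k\bar K(T_k,t)\,\hat a_k\{w(t)\}\big(D_k-H[g_k\{w(t)\}]\big)=0.\tag{3}$$

*Step 3 (linear part).*
$$S_3=P_n\,\hat c^\top\hat\Theta\Omega^{-1}(D-\hat H)=0.\tag{4}$$

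JMW write Steps 2 and 3 with the inverse of $V=R\Omega R^\top$, where $R$ is block diagonal with the weight vectors as blocks. This matrix is singular unless the blocks are scalars. For nonzero blocks, every generalized inverse satisfies $R^\top V^-R=\Omega^{-1}$, which gives (3) and (4).

JMW replace the derivatives of the profiled estimators by leading terms displayed in their supplement, which we have not had access to. We use sample versions of the population forms in their Appendix B. The sign of $\zeta$ is the one given by implicit differentiation; the printed sign is opposite. The proof of Theorem 1 uses these estimated weights only through their continuity in $\theta$ and Lemma 4, so it applies with either sign.

### 2.3. Asymptotic properties of the estimator

For $\Delta=(\mu,v,b)$ in $\mathcal H=L_2[0,1]\times L_2[0,\tau]^d\times\mathbb R^{d_\beta}$, let $L\Delta=\mu(U)+Qv+Xb$. The linearization of (2)–(4) is the operator $\mathcal A=(\mathcal A_1,\mathcal A_2,\mathcal A_3)$ on $\mathcal H$ given by

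$$\int s\,\mathcal A_1\Delta=\langle s(U),L\Delta\rangle,\qquad \mathcal A_2\Delta=\mathcal J\mu+Bv+\Gamma b,\qquad \mathcal A_3\Delta=\langle c,L\Delta\rangle .$$

If $\mathcal A$ is injective, Lemma 1 provides a matrix $A$ and a function $\chi$ such that $e=cA+\chi(U)$ satisfies

$$b=\langle e,L\Delta\rangle-\int\kappa_eB^{-1}\mathcal A_2\Delta\qquad\text{for all }\Delta\in\mathcal H.\tag{5}$$

Put $r=\{\log n/(nh)\}^{1/2}+h$. We use the following conditions.

**(C1)** The kernel $K$ is a compactly supported Lipschitz density with mean zero, and $K'$ has bounded variation.

**(C2)** The spline order is fixed and at least $q\ge4$, the ratios of knot spacings are bounded, $Nn^{-1/(2q+1)}\to\infty$, and
$$\sqrt n\,r^2\to0,\qquad N^3r^2\to0,\qquad \sqrt n\,N^2r^3\to0.\tag{6}$$

**(C3)** Subjects are i.i.d., and $M,X,Z$ are bounded. Given $M$, the vector $T$ is independent of $(X,Z)$ and has a Lipschitz density on $[0,\tau]^M$. Uniformly for $\omega$ near the range of $w_0$, the variable $u_k(\omega)$ takes values in $[0,1]$, and its density given $M$ is bounded away from $0$ and $\infty$.

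**(C4)** We have $m_0\in C^q$, $w_0\in C^1$ and $\eta,\delta\in C^{q-1}$. The link $H$ is $C^3$ and $H'$ does not vanish.

**(C5)** Given $(M,X,Z,T)$, the error $\varepsilon$ has mean zero and a bounded 14th moment. The matrix $\Omega$ is a function of $(M,X,Z,T)$, uniformly Lipschitz in $T$, with eigenvalues bounded away from $0$ and $\infty$.

**(C6)** The matrix $B(t)$ is nonsingular for every $t$, the operator $\mathcal A$ is injective, and $\chi$ is Lipschitz.

The first limit in (6) says that $nh^4\to0$ and $nh^2/\log^2n\to\infty$, which is JMW's bandwidth condition up to the logarithm. For every such $h$, the other two limits hold when $N=O(n^{1/8})$. They also hold for JMW's recommended choice $h\asymp n^{-1/3}$, $N\asymp n^{1/5}\log^2n$.

Conditioning on all visits in (C5) is the usual requirement for unbiasedness with a nondiagonal $\Omega$ (Pepe and Anderson, 1994). Condition (C6) takes the place of the matrix inverses in JMW's statement; see Corollary 1.

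Fix any sequence $\rho$ that satisfies (6) in place of $r$ and has $r=o(\rho)$. Such sequences exist. Put

$$|||\Delta|||=\|\mu\|+\|v\|_h+|b|,\qquad \mathcal N=\{\theta:\ m\in\mathbb S,\ |||\theta-\theta_0|||\le\rho\}.$$

**Theorem 1.** *Under (C1)–(C6), equations (2)–(4) have a solution in $\mathcal N$ with probability tending to one. Uniformly over all such solutions,*

$$\sqrt n(\hat\beta-\beta_0)=\sqrt n\,P_n\psi+o_p(1),\qquad \psi=e^\top\Theta\Omega^{-1}\varepsilon-\sum_k\kappa_e(T_k)B(T_k)^{-1}a_k(T_k)\varepsilon_k .$$

*Consequently $\sqrt n(\hat\beta-\beta_0)\to N\{0,E(\psi\psi^\top)\}$ in distribution.*

JMW assume that their algorithm ends near the truth. Theorem 1 shows that there is a root there.

The operator $\mathcal J$ measures the first-order effect of an error in $m$ on Step 2. When it vanishes, the linearized Step 2 can be solved separately at each $t$, and $\psi$ takes the form in JMW. Define

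$$F=\langle c,c\rangle,\qquad \psi_1=c^\top\Theta\Omega^{-1}\varepsilon,\qquad \psi_2=\sum_k\kappa_c(T_k)B(T_k)^{-1}a_k(T_k)\varepsilon_k .$$

**Corollary 1.** *Assume (C1)–(C5), $\mathcal J=0$, and that $F$ and all $B(t)$ are nonsingular. Then (C6) holds and $\psi=F^{-1}(\psi_1-\psi_2)$. If also $\Omega$ is the true conditional covariance, the limiting variance equals*

$$F^{-1}E(\psi_1\psi_1^\top+\psi_2\psi_2^\top)F^{-1}.\tag{7}$$

The terms $\psi_1$ and $\psi_2$ are the first two terms in the expansion in JMW's Theorem 2, with their $F$ read as the total derivative in $\beta$. Their third term has as a factor the inner product of $c$ with the spline basis, and this is zero by the definition of $c$. Their variance is therefore (7), which they assert for every working covariance.

## 3. An example

We show that (7) can be wrong even when $\mathcal J=0$. Take $M=2$, $d_w=2$, $\tau=1$, the identity link, $m_0(u)=2u$ and $w_0\equiv(1/2,1/2)$.

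Let $T_1,T_2,V_1,V_2$ be uniform on $[0,1]$, let $\xi_1,\xi_2,X_2$ be symmetric signs, and let $\varepsilon_1,\varepsilon_2$ be centered normal variables, all mutually independent. Put

$$\tilde Z_k=\xi_kV_k(1-V_k),\qquad Z_k=(V_k+\tilde Z_k/2,\;V_k-\tilde Z_k/2),\qquad X_1=2\tilde Z_2,$$

$$\Omega^{-1}=\begin{pmatrix}1&z\\ z&1\end{pmatrix},\qquad z=T_1-1/2 .$$

Then $u_k(\omega)=V_k+(\omega-1/2)\tilde Z_k$. For $|\omega-1/2|\le1/4$, its density is Lipschitz and bounded away from $0$ and $\infty$ on $[0,1]$. Also $U_k=V_k$ and $Q_k=2\tilde Z_k$, with $\gamma:=EQ_k^2=2/15$.

The symmetry of the signs gives $\eta=\delta=0$ and $\mathcal J=0$. Thus $a_1=Q_1+zQ_2$ and $a_2=Q_2+zQ_1$, and

$$B=2\gamma,\qquad \Gamma(t)=\gamma(t-1/2),\qquad \zeta(t)=-(t-1/2)/2 .$$

Writing $\zeta_k=\zeta(T_k)$, we have $c_1=Q_2+\zeta_1Q_1$, $c_2=X_2+\zeta_2Q_2$ and $\kappa_c=2\gamma\zeta$. Corollary 1 applies, with

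$$\psi_1=(c_1+zc_2)\varepsilon_1+(c_2+zc_1)\varepsilon_2,\qquad \psi_2=\zeta_1a_1\varepsilon_1+\zeta_2a_2\varepsilon_2 .$$

Since $Ez^2=1/12$,

$$E\psi_1\psi_2=\gamma E(\zeta_1z+\zeta_1^2)\,E\varepsilon_1^2+\gamma E(\zeta_2^2)\,E\varepsilon_2^2=\frac{E\varepsilon_2^2-E\varepsilon_1^2}{360}.$$

With error variances 1 and 2, formula (7) exceeds the true limiting variance by $F^{-2}/180$. Reversing the sign of $\zeta$ does not remove the cross term, which becomes $(3E\varepsilon_1^2+E\varepsilon_2^2)/360$.

## 4. Conclusion and discussion

Root-$n$ normality of the fused estimator follows from one linearization of its defining equations. The variance must be computed from the whole influence function, because its terms involve the same errors.

Two gaps from JMW's stated rates remain: bandwidths within a logarithmic factor of $n^{-1/2}$, and knot numbers between those allowed by (6) and $n^{1/3}$. The second arises because the weights contain the derivative of the fitted spline. We need the product of its error and the error of $\hat w$ to be $o_p(n^{-1/2})$. We neither prove nor disprove normality in the remaining range, and we make no claim about roots outside $\mathcal N$.

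## Appendix A: Preliminary results

We write $\lesssim$ for inequality up to a constant, and use outer probability where needed. Put

$$\rho_*=(N/n)^{1/2}+N\rho^2 .$$

Condition (C2) gives $Nh\le N\rho\to0$, $N^{-q}\lesssim\rho_*=o(\rho)$ and $N^2r^2\lesssim n^{-1/6}$.

We use the standard approximation and inverse inequalities for splines (Schumaker, 2007).

- If $f\in C^j$ with $j\le q$, some $f_N\in\mathbb S$ has $\|(f_N-f)^{(i)}\|_\infty\lesssim N^{i-j}$ for $i<j$. We write $m_N$ for the approximant of $m_0$.
- If $f$ is Lipschitz, some $f_N\in\mathbb S$ has $\|f_N-f\|_\infty\lesssim N^{-1}$ and $\|f_N'\|_\infty\lesssim1$.
- Every $s\in\mathbb S$ has $\|s^{(i)}\|\lesssim N^i\|s\|$ and $\|s^{(i)}\|_\infty\lesssim N^{i+1/2}\|s\|$ for $i\le3$.

Let $\|Y\|_*=\operatorname{ess\,sup}\{E(|Y|^2\mid M,T)\}^{1/2}$. If $\omega$ is a function of $(M,T)$ with values near the range of $w_0$, then

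$$\|s\{u_k(\omega)\}\|_*\lesssim\|s\|,\qquad \Big\|\sup_{|\omega'-\omega|\le x}\big|s\{u_k(\omega')\}-s\{u_k(\omega)\}\big|\Big\|_*\lesssim x\|s'\|.\tag{A.1}$$

The first bound is (C3). For the second, extend $s'$ by zero, bound the supremum by $\int_{|z|\le Cx}|s'\{u_k(\omega)+z\}|\,dz$, and apply Minkowski's inequality.

By (C3)–(C6) and (A.1), the functions $B^{\pm1}$, $\Gamma$, $\zeta$ and $\kappa_c$ are Lipschitz, and

$$\|\mathcal Js\|_\infty+\|\kappa_{s(U)}\|_\infty\lesssim\|s\|,\qquad \operatorname{Lip}(\mathcal Js)+\operatorname{Lip}(\kappa_{s(U)})\lesssim\|s\|+\|s'\|.\tag{A.2}$$

### A.1. The linear system

Let $\Pi_N$ be the orthogonal projection of $\mathcal H$ onto $\mathcal H_N=\{\Delta:\mu\in\mathbb S\}$, and let $\mathcal A_N=\Pi_N\mathcal A$.

**Lemma 1.** *Suppose that $\mathcal A$ is injective. Then (5) holds for some $A$ and some $\chi$ in $L_2$. For large $n$, the restriction of $\mathcal A_N$ to $\mathcal H_N$ has an inverse that is bounded uniformly in $n$, both in $\|\cdot\|$ and in $|||\cdot|||$.*

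*Proof.* Define $G$ by $\int s\,G\mu=\langle s(U),\mu(U)\rangle$. It is bounded and coercive. Hence $\mathcal A^0\Delta=(G\mu,Bv,b)$ is invertible, and $\Pi_N\mathcal A^0$ is uniformly invertible on $\mathcal H_N$.

The blocks of $\mathcal A-\mathcal A^0$ are operators of finite rank, the operator $\mathcal J$, and the adjoint of $s\mapsto\kappa_{s(U)}$. The maps in (A.2) are bounded from $L_2$ to $L_\infty$, and so are Hilbert–Schmidt. Thus $\mathcal A-\mathcal A^0$ is compact, and $\mathcal A$ is invertible by the Fredholm alternative.

The Riesz theorem now gives $b=\langle cA+\chi(U),L\Delta\rangle-\int\alpha\,\mathcal A_2\Delta$ for some $A,\chi,\alpha$. Taking $\Delta=(0,v,0)$ shows that $\alpha=\kappa_eB^{-1}$, which is (5).

Suppose that $\mathcal A_N\Delta_N\to0$ along a sequence of unit vectors $\Delta_N\in\mathcal H_N$. Since $\Pi_N\to I$ strongly, every weak limit point lies in the kernel of $\mathcal A$, so $\Delta_N\to0$ weakly. Compactness then gives $\Pi_N\mathcal A^0\Delta_N\to0$, a contradiction. Thus $\mathcal A_N$ is uniformly bounded below on $\mathcal H_N$, and it is onto by the Fredholm alternative.

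The bound in $|||\cdot|||$ follows from $v=B^{-1}(\mathcal A_2\Delta-\mathcal J\mu-\Gamma b)$ and $\|\mathcal J\mu\|_h\lesssim(1+Nh)\|\mu\|$. ∎

### A.2. A maximal inequality

Let $\Lambda$ denote either $\bar K$ or $\dot K=h\,\partial_t\bar K$. The denominator of $\bar K$ is bounded below, because $K$ has mass on both sides of zero. Hence $|\Lambda|\lesssim1/h$, and $\Lambda(s,t)=0$ unless $|s-t|\lesssim h$. The integral $\iota=\int_0^\tau\Lambda(s,t)\,ds$ equals $1$ for $\bar K$ and $0$ for $\dot K$.

Consider functions $f_{\pi,y}$ of one subject's data. Here $\pi$ ranges over a subset of $[-n^C,n^C]^J$ with $J\lesssim N$, and $y$ ranges over a fixed ball of $\|\cdot\|_h$. We say that the family has *size* $\nu=\nu(\pi)$ if $\bar f=f/\nu$ satisfies:

1. $\|\bar f\|_*\lesssim1$ and $|\bar f|\lesssim\sqrt N(1+|\varepsilon|)$;
2. $|\bar f_{\pi,y}-\bar f_{\pi',y}|\le n^C|\pi-\pi'|(1+|\varepsilon|)$;
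3. $\big\|\sup_{\|y'-y\|_\infty\le x}|\bar f_{\pi,y'}-\bar f_{\pi,y}|\big\|_*\lesssim x$.

**Lemma 2.** *Uniformly over a family of size $\nu$, we have $(P_n-E)f=O_p(\nu r)$. Suppose instead that there is no index $y$, that $t$ is a coordinate of $\pi$, and that property 1 is required only where $\Lambda(T_k,t)\ne0$. Then, uniformly,*
$$(P_n-E)\Lambda(T_k,t)f=O_p(\sqrt J\,\nu r).$$

*Proof.* We use Lemma 19.34 of van der Vaart (1998). For a class with $Ef^2<x_0^2$, envelope $\bar F$ and $L_2$ bracketing entropy $\mathcal E(x)$, it states that

$$E\sup|\sqrt n(P_n-E)f|\lesssim\int_0^{x_0}\sqrt{1\vee\mathcal E(x)}\,dx+\sqrt n\,E\Big[\bar F\,1\big\{\bar F>x_0\sqrt{n/(1\vee\mathcal E(x_0))}\big\}\Big].$$

Suppose that $x_0$ is constant, $\mathcal E(x)\lesssim\mathcal D/x$, and $\bar F\lesssim a(1+|\varepsilon|)$. By Markov's inequality and (C5), the right side is $\lesssim\sqrt{\mathcal D}\,\{1+a^2(a^2\mathcal D/n)^6\}$.

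For the class $\bar f$, take a grid in $\pi$ and a uniform $x$-net in $y$. The latter has log-cardinality $\lesssim1/(hx)$. Properties 2 and 3 turn these into brackets, giving $\mathcal D=N\log n+1/h\lesssim nr^2$, with $a^2=N$.

For the class $\sqrt h\,\Lambda\bar f$, a grid of mesh $n^{-C'}x^2$ in $\pi$ gives brackets, because $K'$ is a difference of bounded monotone functions. Here $\mathcal D=J\log n$ and $a^2=N/h$.

In both cases $a^2\lesssim n$ and $a^2\mathcal D/n\lesssim N^2r^2\lesssim n^{-1/6}$. The bound is therefore $O(\sqrt{\mathcal D})$, which proves both claims. ∎

### A.3. The leading term of the kernel estimator

Define

$$\tilde v(t)=B(t)^{-1}P_n\sum_k\bar K(T_k,t)a_k(t)\varepsilon_k+\int\bar K(s,t)\{w_0(s)-w_0(t)\}\,ds .$$

Lemma 2 with $J=1$ gives $\|\tilde v\|_\infty=O_p(r)$. Integrals of $\tilde v$ are smaller.

**Lemma 3.** *For nonrandom $\kappa$,*

$$\int\kappa\tilde v=P_n\sum_k\varepsilon_k\int\bar K(T_k,t)\kappa(t)B(t)^{-1}a_k(t)\,dt+O\big[h^2\{\|\kappa\|_\infty+\operatorname{Lip}(\kappa)\}\big],\tag{A.3}$$

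*and the first term has second moment $O(\|\kappa\|_\infty^2/n)$. If $s\mapsto\kappa^s$ is a nonrandom linear map on $\mathbb S$ with $\|\kappa^s\|_\infty\lesssim\|s\|$ and $\operatorname{Lip}(\kappa^s)\lesssim N\|s\|$, then $\sup_{\|s\|\le1}|\int\kappa^s\tilde v|=O_p(\rho_*)$.*

*Proof.* The second term of $\tilde v$ is $O(h)$, so the part of $[0,\tau]$ outside $I=[Ch,\tau-Ch]$ contributes $O(h^2\|\kappa\|_\infty)$.

The contribution of $I$ is $\int K(x)\{\phi(hx)-\phi(0)\}\,dx$, where $\phi(z)=\int_I\kappa(t)w_0(t+z)\,dt$. The derivative $\phi'(z)=\int_{I+z}\kappa(t-z)w_0'(t)\,dt$ has Lipschitz constant $\lesssim\|\kappa\|_\infty+\operatorname{Lip}(\kappa)$. Since $K$ has mean zero, (A.3) follows.

The moment bound holds because the summands are independent and centered. For the last claim, sum this bound over an orthonormal basis of $\mathbb S$. The result is $O_p\{(N/n)^{1/2}+Nh^2\}$. ∎

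## Appendix B: Proofs of Theorem 1 and Corollary 1

For $\theta\in\mathcal N$, write

$$\Delta=\theta-\theta_0=(\mu,v,b),\qquad \Delta^*=(\mu,v-\tilde v,b),\qquad \sigma=\rho+N(\|\Delta^*\|+\rho_*).$$

The quantity $\sigma$ will bound the error in the estimated weights. With probability tending to one, $\rho\le\sigma\lesssim N\rho$ on $\mathcal N$, so $\sqrt N\sigma\to0$.

All orders below are uniform over $\mathcal N$. We work on events of probability arbitrarily close to one on which the bounds already proved hold with fixed constants. Inside expectations, $\theta$, $\sigma$, the estimated weights and the test spline $s$ are nonrandom indices subject to those bounds.

### B.1. Elementary bounds

The spline inequalities give $\|\mu\|_\infty\lesssim\|\mu\|+\|\mu'\|\lesssim\sigma$. They also give

$$\|f^{(i)}\|\lesssim N^i\sigma,\qquad \|f^{(i)}\|_\infty\lesssim N^{i+1/2}\sigma\qquad(i=0,1)\tag{B.1}$$

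for $f=\mu'$. The same holds for $f=\hat\eta-\eta$ and $f=\hat\delta-\delta$ once their $L_2$ norms are known to be $O(\sigma)$. In particular, $m'$ is uniformly bounded.

Suppose that $\omega$ is a function of $(M,T)$ with $|\omega-w_0(T_k)|\lesssim\rho$. By (A.1), the difference between $g_k(\omega)$ and the true linear predictor is $O(\rho)$ in $\|\cdot\|_*$ and $O(\sigma)$ uniformly. Also $\|\mu\{u_k(\omega)\}-\mu(U_k)\|_*\lesssim\sigma\rho$. Taylor expansion of $m_0$ and $H$ therefore gives

$$H\{g_k(\omega)\}-H_k=\Theta_k\big[\mu(U_k)+Q_k^\top\{\omega-w_0(T_k)\}+X_k^\top b\big]+R_k,\qquad\|R_k\|_*\lesssim\sigma\rho.\tag{B.2}$$

When we apply Lemma 2, the vector $\pi$ collects $\beta$, $\sigma$ and the spline coefficients. For kernel averages it also contains $(t,\omega)$, with $|\omega-w_0(t)|\le\rho$, and we substitute $\omega=w(t)$ afterwards. For the other averages, $y$ consists of $v/\rho$ and, when present, $(\hat\zeta-\zeta)/\sigma$.

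Property 2 always holds, because every ingredient is Lipschitz with a constant polynomial in $n$. Properties 1 and 3 follow from (A.1) and (B.1). For property 3, note that moving $y$ by $x$ has the following effects:

- it moves $g_k$ by $O(x\rho)$ and $\hat\zeta$ by $O(x\sigma)$, uniformly;
- it moves the values of $m'$, $\hat\eta$ and $\hat\delta$ by $O\{x\rho(1+N\sigma)\}=O(x\sigma)$ in $\|\cdot\|_*$;
- it moves the values of $s$ by $O(x\rho\|s'\|)$ in $\|\cdot\|_*$.

### B.2. The estimated weights

**Lemma 4.** $\|\hat\eta-\eta\|+\|\hat B-B\|_h+\|\hat\zeta-\zeta\|_h+\|\hat\delta-\delta\|=O_p(\sigma)$.

*Proof.* We begin with $\hat\eta$, one column at a time. Let $s\in\mathbb S$ have $\|s\|=1$. The family $s(\hat U)^\top\hat Ws(\hat U)$ has size $\sqrt N$, and its mean is bounded below. Since $\sqrt Nr\to0$, we have $\langle s(\hat U),s(\hat U)\rangle_n\gtrsim1$ uniformly. The normal equations then give

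$$\|\hat\eta-\eta_N\|\lesssim\sup_{\|s\|=1}\big|\langle s(\hat U),\hat Q-\eta_N(\hat U)\rangle_n\big| .$$

The summands on the right have size 1, so replacing $P_n$ by $E$ costs $O_p(r)$. Put $Y=Q-\eta(U)$, which is orthogonal to $s(U)$. The mean is then $\langle s(\hat U)-s(U),Y\rangle+O(\sigma)$. By (A.1) applied to $s'$,

$$\langle s(\hat U)-s(U),Y\rangle=N\int\kappa^sv+O(N^2\rho^2),\qquad \kappa^s(t)=N^{-1}E_t\{s'(U_k)(WY)_k\tilde Z_k^\top\}.$$

The map $s\mapsto\kappa^s$ satisfies the hypotheses of Lemma 3. Writing $v=\tilde v+(v-\tilde v)$, we bound the last display by $O_p\{N(\rho_*+\|\Delta^*\|)\}=O_p(\sigma)$. Hence $\|\hat\eta-\eta\|=O_p(\sigma)$. It follows that, on the kernel window,

$$\|\hat a_k(\omega)-a_k(T_k)\|_*\lesssim\sigma.\tag{B.3}$$

Next write $\hat B(t)=P_n\sum_k\bar K(T_k,t)F_k\{w(t)\}$. On the window, $F_k(\omega)-a_k(T_k)\Theta_kQ_k^\top$ has size $\sigma$. Applying Lemma 2 to this difference and to $a_k(T_k)\Theta_kQ_k^\top$ gives

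$$P_n\sum_k\Lambda(T_k,t)F_k(\omega)=\iota B(t)+O_p(\sigma+r+\sqrt N\sigma r)=\iota B(t)+O_p(\sigma).$$

Almost everywhere, $h\hat B'$ is this average with $\Lambda=\dot K$, plus the $\bar K$-average of $\partial_\omega F_k$ applied to $hw'$. The family $\partial_\omega F_k$ has size $1+N\sigma$, and $|hw'|\lesssim\rho$. So the second part is $O_p\{(1+N\sigma)\rho\}=O_p(\sigma)$.

This proves $\|\hat B-B\|_h=O_p(\sigma)$. The same argument applies to $\hat\Gamma$, and the bound for $\hat\zeta$ follows because $\|\cdot\|_h$ is submultiplicative.

Finally, the argument for $\hat\eta$ applies to $\hat\delta$, with $X+\hat Q\hat\zeta$ in place of $\hat Q$ and with $Y=c$. ∎

### B.3. The linearization

Write $\xi(f)=P_nf^\top\Theta\Omega^{-1}\varepsilon$.

**Lemma 5.** *The following hold uniformly on $\mathcal N$.*

*(a) For $s\in\mathbb S$ with $\|s\|\le1$, we have $S_1(s)=\xi\{s(U)\}-\langle s(U),L\Delta\rangle+O_p(N\rho^2)$. The remainder is $O_p(\sigma\rho)$ if $s$ and $s'$ are bounded.*

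*(b) $S_3=\xi(c)-\langle c,L\Delta\rangle+O_p(\sigma\rho)$.*

*(c) $S_2=-\mathcal A_2\Delta^*+R$, where $\|R\|_\infty=O_p(\sqrt N\sigma\rho)$ and $\int\alpha R=O_p(\sigma\rho)$ for each fixed bounded $\alpha$.*

*(d) $\|S_2+\mathcal A_2\Delta\|_h=o_p(\rho)$.*

*Proof.* For (a) and (b), let $(\hat p,p)$ be $(s(\hat U),s(U))$ or $(\hat c,c)$. Then

$$\hat p^\top\hat\Theta\Omega^{-1}(D-\hat H)-p^\top\Theta\Omega^{-1}\varepsilon=(\hat\Theta\hat p-\Theta p)^\top\Omega^{-1}\varepsilon-\hat p^\top\hat\Theta\Omega^{-1}(\hat H-H).$$

This family has size $\nu=N\rho$ for a general $s$, and size $\nu=\sigma$ in the other two cases. The first term on the right has mean zero. By (B.2) and the Cauchy–Schwarz inequality, the second has mean $-\langle p,L\Delta\rangle+O(\nu\rho)$. Lemma 2 adds $O_p(\nu r)$, which proves (a) and (b).

For (c), let $\varphi_k(\omega)=\hat a_k(\omega)[D_k-H\{g_k(\omega)\}]$. By (B.2) and (B.3),

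$$E\sum_k\Lambda(T_k,t)\varphi_k(\omega)=-\int\Lambda(s,t)\big[\mathcal J\mu(s)+B(s)\{\omega-w_0(s)\}+\Gamma(s)b\big]ds+O(\sigma\rho).$$

By (A.2), replacing $s$ by $t$ in $\mathcal J\mu$, $B$ and $\Gamma$ costs $O(h\sigma)$. On the window, $\varphi_k(\omega)-a_k(t)\varepsilon_k$ has size $\sigma$. Lemma 2 at $\omega=w(t)$ therefore gives

$$\begin{aligned}P_n\sum_k\Lambda(T_k,t)\varphi_k\{w(t)\}={}&P_n\sum_k\Lambda(T_k,t)a_k(t)\varepsilon_k+B(t)\int\Lambda(s,t)\{w_0(s)-w_0(t)\}\,ds\\&-\iota\,\mathcal A_2\Delta(t)+O_p(\sqrt N\sigma\rho).\end{aligned}\tag{B.4}$$

For $\Lambda=\bar K$, the first two terms on the right sum to $B\tilde v$. This proves the uniform bound in (c).

Up to $O(\sigma\rho)$, the integral $\int\alpha R$ equals $(P_n-E)$ applied to

$$\sum_k\int\alpha(t)\bar K(T_k,t)\big[\varphi_k\{w(t)\}-a_k(t)\varepsilon_k\big]dt .$$

By Minkowski's inequality this family has size $\sigma$, and the first part of Lemma 2 completes (c).

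For (d), the uniform norm of $S_2+\mathcal A_2\Delta=B\tilde v+R$ is $o_p(\rho)$. Almost everywhere,

$$hS_2'=P_n\sum_k\dot K\varphi_k+\Big(-\hat B+P_n\sum_k\bar K\,\partial_\omega\hat a_k\,[D_k-H(g_k)]\Big)hw' .$$

The first term is $O_p(r+\sqrt N\sigma\rho)=o_p(\rho)$, by (B.4) with $\iota=0$ and Lemma 2.

In the last average, the summands have size $1+N\sigma$ and the mean is $O\{(1+N\sigma)\rho\}$. That average is thus $O_p(\sqrt N\rho+N^{5/2}\rho^2)=o_p(1)$.

Since $\hat B=B+o_p(1)$ and $hw'=hv'+O(h)$, we obtain $hS_2'=-Bhv'+o_p(\rho)$. By (A.2), $h(\mathcal A_2\Delta)'=Bhv'+O(h\sigma)$. Adding the two proves (d). ∎

### B.4. Proof of Theorem 1

*Existence.* Identify $S_1$ with its $L_2$ representer in $\mathbb S$, and put $S=(S_1,S_2,S_3)$. Second moments give $\xi(c)=O_p(n^{-1/2})$ and $\sup_{\|s\|\le1}|\xi\{s(U)\}|=O_p\{(N/n)^{1/2}\}$. Hence Lemma 5 yields $|||S+\mathcal A_N\Delta|||=o_p(\rho)$.

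Let $\theta_N=(m_N,w_0,\beta_0)$. Both $\theta_N-\theta_0$ and $\mathcal A_N(\theta_N-\theta_0)$ are $O(N^{-q})$ in $|||\cdot|||$. By Lemma 1, the map

$$\Phi(\theta)=\theta+\mathcal A_N^{-1}S(\theta)=\theta_N+\mathcal A_N^{-1}\{S(\theta)+\mathcal A_N(\theta-\theta_N)\}$$

satisfies $|||\Phi(\theta)-\theta_0|||=o_p(\rho)$ uniformly. So $\Phi$ maps $\mathcal N$ into itself with probability tending to one.

In the uniform topology, $\mathcal N$ is convex and compact by the Arzelà–Ascoli theorem. The map $\Phi$ is continuous, because the spline Gram matrix and $\hat B$ are invertible throughout $\mathcal N$. Schauder's theorem gives a fixed point, and a fixed point solves (2)–(4).

*Rate.* Let $\theta\in\mathcal N$ be any solution. Note that $\langle f,L\Delta^*\rangle=\langle f,L\Delta\rangle-\int\kappa_f\tilde v$. By Lemmas 3 and 5, the three components of $\mathcal A_N\Delta^*$ are

$$O_p(\rho_*),\qquad O_p(\sqrt N\sigma\rho),\qquad O_p(n^{-1/2}+\sigma\rho).$$

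Apply Lemma 1 to $\Delta^*-(\theta_N-\theta_0)\in\mathcal H_N$ and use the definition of $\sigma$:

$$\|\Delta^*\|=O_p(\rho_*+\sqrt N\sigma\rho)=O_p(\rho_*)+O_p(N^{3/2}\rho)\,\|\Delta^*\| .$$

Since $N^{3/2}\rho\to0$, it follows that $\|\Delta^*\|=O_p(\rho_*)$. Then (6) gives

$$\sigma\rho=O_p\big(\rho^2+n^{-1/2}N^{3/2}\rho+N^2\rho^3\big)=o_p(n^{-1/2}).\tag{B.5}$$

*Expansion.* Apply (5) to $\Delta^*$, whose last component is $b=\hat\beta-\beta_0$. The integral in (5) is $\int\kappa_eB^{-1}R$, which is $o_p(n^{-1/2})$ by Lemma 5(c) and (B.5).

Put $e_N=cA+\chi_N(U)$. Then $\langle e-e_N,L\Delta^*\rangle=O_p(\rho_*/N)=o_p(n^{-1/2})$. Parts (a) and (b) of Lemma 5, together with $S_1(\chi_N)=0$ and $S_3=0$, give

$$b=\xi(e_N)-\int\kappa_{e_N}\tilde v+o_p(n^{-1/2}).$$

By (A.2), the functions $\kappa_{e_N}$ are uniformly Lipschitz and converge uniformly to $\kappa_e$. The remainder in (A.3) is therefore $O(h^2)=o(n^{-1/2})$. The inner integral in (A.3) is bounded and converges almost surely to $\kappa_e(T_k)B(T_k)^{-1}a_k(T_k)$.

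Thus $b=P_n\psi^{(n)}+o_p(n^{-1/2})$, where $\psi^{(n)}$ is centered and converges to $\psi$ in $L_2$. Chebyshev's inequality gives $P_n(\psi^{(n)}-\psi)=o_p(n^{-1/2})$, and the central limit theorem finishes the proof. ∎

### B.5. Proof of Corollary 1

Since $\mathcal J=0$ and $c$ is orthogonal to every $\mu(U)$,

$$\langle c,L\Delta\rangle-\int\kappa_cB^{-1}\mathcal A_2\Delta=\langle c,X+Q\zeta\rangle b=Fb .$$

So (5) holds with $A=F^{-1}$ and $\chi=0$. If $\mathcal A\Delta=0$, this identity gives $b=0$. Then $\mathcal A_2\Delta=0$ gives $v=0$, and the coercivity of $G$ gives $\mu=0$. Hence (C6) holds and $\psi=F^{-1}(\psi_1-\psi_2)$.

If $\Omega$ is the true conditional covariance, then

$$E(\psi_2\psi_1^\top)=\int\kappa_cB^{-1}E_t\{a_k(t)\Theta_kc_k^\top\}\,dt=\int\kappa_cB^{-1}(\Gamma+B\zeta)=0,$$

which gives (7). ∎

## References

Carroll, R. J., Fan, J., Gijbels, I. and Wand, M. P. (1997). Generalized partially linear single-index models. *J. Amer. Statist. Assoc.* **92** 477–489.

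Chen, J., Li, D., Liang, H. and Wang, S. (2015). Semiparametric GEE analysis in partially linear single-index models for longitudinal data. *Ann. Statist.* **43** 1682–1715.

Chen, X., Linton, O. and Van Keilegom, I. (2003). Estimation of semiparametric models when the criterion function is not smooth. *Econometrica* **71** 1591–1608.

Jiang, C.-R. and Wang, J.-L. (2011). Functional single index models for longitudinal data. *Ann. Statist.* **39** 362–388.

Jiang, F., Ma, Y. and Wang, Y. (2015). Fused kernel-spline smoothing for repeatedly measured outcomes in a generalized partially linear model with functional single index. *Ann. Statist.* **43** 1929–1958.

Kress, R. (2014). *Linear Integral Equations*, 3rd ed. Springer.

Lin, X. and Carroll, R. J. (2001). Semiparametric regression for clustered data using generalized estimating equations. *J. Amer. Statist. Assoc.* **96** 1045–1056.

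Mammen, E., Linton, O. and Nielsen, J. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Ann. Statist.* **27** 1443–1490.

Mammen, E., Rothe, C. and Schienle, M. (2012). Nonparametric regression with nonparametrically generated covariates. *Ann. Statist.* **40** 1132–1170.

Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. *Econometrica* **62** 1349–1382.

Pepe, M. S. and Anderson, G. L. (1994). A cautionary note on inference for marginal regression models with longitudinal data and general correlated response data. *Comm. Statist. Simulation Comput.* **23** 939–951.

Schumaker, L. L. (2007). *Spline Functions: Basic Theory*, 3rd ed. Cambridge Univ. Press.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge Univ. Press.

Wang, L. (2011). GEE analysis of clustered binary data with diverging number of covariates. *Ann. Statist.* **39** 389–417.

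Zhang, T., Wang, Y., Lu, Y. and Ran, M. (2026). Block empirical likelihood inference for longitudinal generalized partially linear single-index models. arXiv:2602.14981.
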